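# Multi-Image Matching without Density Peaks: Learning Overlapping Clusters from Cannot-Link Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Density-based methods for multi-image matching, such as QuickMatch and CPF-Match, seek one density peak per landmark. The rule that no landmark appears twice in an image serves mainly to correct the allocation of points. We show that this rule can replace the peaks. We consider independent images in which each of $m$ landmarks independently produces at most one feature from its own unknown distribution, together with Poisson clutter. The distributions may overlap or coincide. Suppose the model class has bounded metric entropy per landmark, and each landmark is missed with probability at least $\eta>0$. Then a minimum distance estimator labels features within $\epsilon$ of the Bayes accuracy, from a number of unlabelled images that does not depend on $m$. For classes of polynomial entropy, the worst-case number is $\exp(\epsilon^{-\Theta(1)})$. It falls to $\epsilon^{-\Theta(1/\gamma)}$ when every landmark has purity at least $\gamma$, for fixed $\gamma\le 1/16$, a condition that limits crowding. If detection probabilities are bounded by a constant below $1/2$, pairwise correspondences need only $\exp(O(\log^2(1/\epsilon)))$ images, with no purity condition. The results are statistical: the estimator is not computationally efficient.

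**Index Terms**—Density-Based Clustering, Semi-Supervised Clustering, Multi-Image Matching, Nonparametric Mixtures, Sample Complexity

## 1 Introduction

Density-based clustering identifies clusters with the modes of a density [1]. Some convention of this kind is unavoidable, because a density can be split into components in infinitely many ways. Its price is that two overlapping groups with a single mode become one cluster, however large the sample.

Multi-image matching supplies one more piece of information. The task is to group the features of many images according to the physical landmark that produced them, and features of the same image must come from different landmarks. QuickMatch [2] adds these cannot-link constraints to quick shift. Tobin and Zhang [3] add them to Component-wise Peak-Finding (CPF) and report better matches. Their method, CPF-Match, selects cluster centers from the pooled features and consults the constraints during allocation. Their guarantees concern the modal-sets of the pooled density, and do not say whether the matches are correct.

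This leaves a basic question. How much of the true clustering do the constraints determine? Can unlabelled images be matched as accurately as by an oracle that knows the distribution of every landmark, even when landmarks are not modes? A useful answer must allow far more landmarks than images. The experiments in [3], for instance, use about 500 features per image and six images per scene.

We answer this question for independent images with independent landmarks, over any model class of bounded entropy per landmark. No separation or unimodality is assumed, and no upper bound deteriorates with the number of landmarks.

1. The optimal partition of the descriptor space can be learned (Theorem 1).
2. If detection probabilities are bounded away from one, so can the full Bayes rule, which also uses the other features of the image (Theorem 2). The rate is polynomial under a bound on crowding, and a negative power of the logarithm in general.
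3. If detection probabilities are bounded by a constant below $1/2$, pairwise correspondences can be learned faster than any power of the logarithm, however crowded the scene (Theorem 3).
4. The rates for labelling are optimal up to constant factors in their exponents (Theorem 4). Deciding whether two features match is therefore much easier, in the worst case, than naming their landmark.

The main step is an inverse theorem. If two scenes generate images that differ in a small fraction of their features, then their landmarks can be paired off, with an average error that does not depend on the size of the scene.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the method, Section 5 states its guarantees, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2 Related Work

One line of theory for feature matching concerns Gaussian noise and separated landmarks. Collier and Dalalyan [4] treat two images. Even, Giraud and Verzelen [5] determine, up to logarithmic factors, the separation needed with many images and unknown means. Recovery thresholds for multi-view planted models appear in [6], [7]. These works give sharp results within their models, whereas we allow unknown nonparametric distributions and an oracle that itself makes errors. Fan, Wee and Yang [8] study the matching posterior when the model is known. Degras [9] fits Gaussian mixtures under permutation constraints.

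Nonparametric mixtures are identifiable under separation conditions [10]. They are also identifiable from *must-link* groups, whose members all come from one component [11], [12], [13]. These are the closest guarantees for overlapping clusters that we know. In our setting no two features are ever known to share a landmark.

Our image model is the Poisson multi-Bernoulli process of multi-target tracking [14]. Without clutter or missed detections, it is a permutation mixture [15]. Its exact identifiability follows from factorizing its generating functional, and we do not claim that observation as new. Our contribution is stability that is uniform in the number of factors.

Several tools are borrowed. The estimator follows Yatracos [16]. Random one-dimensional projections are used for mixtures in [13]. Exponents inversely proportional to the number of nearby components are familiar from [17], and our lower bound resembles the construction for Poisson binomial parameters in [18]. Lemma 3 is the alternating-path argument of monomer–dimer theory [19].

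## 3 Multi-Image Matching

### 3.1 The Model

**Definition 1.** *A scene is a tuple $\theta=(f_0,f_1,\dots,f_m)$ of nonnegative functions on $\mathbb R^p$ with $\int f_0\le m$ and $q_j:=\int f_j\le1$ for $j\ge1$. An image $X$ is the unlabelled union of independent parts: a Poisson process of intensity $f_0$ (the clutter) and, for each landmark $j\ge1$, one point of density $f_j/q_j$, present with probability $q_j$. Its law is $Q_\theta$, and its pooled intensity is $f=\sum_{j\ge0}f_j$.*

We observe $N$ independent images $X_1,\dots,X_N$. Some $f_j$ may be zero, so $m$ is only an upper bound on the number of landmarks. Sums and maxima over $j$ run from $1$ to $m$ unless stated otherwise. We write $X+x$ and $X-x$ for adding and removing a point, and set $0/0=0$.

**Definition 2.** *A labelling rule $\ell$ gives each feature of an image a label in $\{0,\dots,m\}$, using no nonzero label twice. Its score and regret are*

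$$S_\theta(\ell)=\max_\sigma\frac1m\sum_j\mathbb P_\theta\{\text{landmark } j \text{ is present and labelled }\sigma(j)\},\qquad \mathrm{Reg}_\theta(\ell)=\sup_{\ell'}S_\theta(\ell')-S_\theta(\ell),$$

*where $\sigma$ ranges over permutations of $\{1,\dots,m\}$.*

Applying one rule to many images gives a clustering that obeys every cannot-link constraint. The difficulty of learning a good rule is governed by the following quantity.

**Definition 3.** *The purity of landmark $j$ is $s_j=\int f_j^2/f$. For $0<\gamma\le1$, put*

$$\tau_\theta(\gamma)=\frac1m\sum_j s_j\mathbf 1\{s_j<\gamma\}\le\gamma .$$

*The scene is $\gamma$-pure if $\tau_\theta(\gamma)=0$.*

By Cauchy–Schwarz, $s_j\ge(\int_Ef_j)^2/\int_Ef$ for every set $E$. Purity therefore only asks that a landmark often falls in some region holding few features per image. A pure scene may contain identical landmarks.

### 3.2 Limitations of the Pooled Density

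Let $m$ equally detectable landmarks be uniform on $m$ equal vertical strips of the unit square. Let a second scene use horizontal strips. The pooled intensities agree, and the oracle makes no errors in either scene.

For a set $E$, a vertical strip $V$ and a horizontal strip $H$, we have $|E\cap V|+|E\cap H|\le|E|+m^{-2}$. For any partition into $m$ cells, the fractions of features labelled correctly in the two scenes thus sum to at most $1+1/m$. A partition determined by $f$ alone, such as its basins of attraction, must fail on one of the scenes.

## 4 The Proposed Method

### 4.1 Posterior Labels

Suppose all $q_j<1$. Put $w_0=f_0$ and $w_j=f_j/(1-q_j)$. Given an image $Y$, the true labelling has probability proportional to $\prod_{y\in Y}w_{\ell(y)}(y)$. Let $\varphi_j(Y)$ be the resulting probability that label $j$ is unused. To define it for every finite $Y$, replace $w_0$ by $w_0+t$ and let $t\downarrow0$. The limit exists because the probability is a bounded rational function of $t$.

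**Definition 4.** *Put*

$$\rho_j=\frac{\varphi_j}{1-q_j},\qquad \Lambda(x,Y)=f_0(x)+\sum_jf_j(x)\rho_j(Y),\qquad \pi_j(x,X)=\frac{f_j(x)\rho_j(X-x)}{\Lambda(x,X-x)}.$$

An image generated without landmark $j$ has density $\rho_j$ with respect to $Q_\theta$. Applying this to each landmark, and Mecke's formula to the clutter, gives

$$\mathbb E_\theta\sum_{x\in X}g(x,X-x)=\mathbb E_\theta\int g(x,Y)\Lambda(x,Y)\,dx\qquad(g\ge0).\tag{1}$$

Landmark $j$ contributes the term $f_j\rho_j$. Hence $\pi_j(x,X)$ is the posterior probability that $x$ comes from landmark $j$. The probability that features $x\in X$ and $y\in\tilde X$ of two independent images match is

$$\mu(x,y)=\sum_j\pi_j(x,X)\pi_j(y,\tilde X).$$

### 4.2 The Algorithm

Call a measurable function $h$ of finite configurations *$L$-Lipschitz* if $|h(X+x)-h(X)|\le L$ for all $X$ and $x$.

**Definition 5.** *For laws $Q,Q'$ of images, put*

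$$W(Q,Q')=\frac1m\sup\{\mathbb E_Qh-\mathbb E_{Q'}h:\ h\text{ is 1-Lipschitz}\}.$$

*We write $W(\theta,\theta')$ for $W(Q_\theta,Q_{\theta'})$.*

This distance is measured per landmark. It can be small when the two laws are almost mutually singular, which is what permits $N\ll m$.

**Algorithm 1** Minimum Distance Matching

*Input:* images $X_1,\dots,X_N$ and a finite list $\Theta$ of candidate scenes.

1. For each ordered pair $\alpha,\beta\in\Theta$, fix a 1-Lipschitz $h$ with $\mathbb E_\alpha h-\mathbb E_\beta h\ge mW(\alpha,\beta)/2$. Let $\mathcal H$ be the set of these functions.
2. Choose $\hat\theta\in\Theta$ to minimize $\max_{h\in\mathcal H}|N^{-1}\sum_th(X_t)-\mathbb E_{\hat\theta}h|$.
3. If all $\hat q_j<1$, compute $\hat\pi$ from $\hat\theta$ and set $\hat\pi_0=0$. Let $\hat\ell$ label each image by maximizing $\sum_x\hat\pi_{\ell(x)}(x,X)$.

*Output:* $\hat\theta$ and $\hat\ell$.

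## 5 Analysis

### 5.1 Theoretical Analysis

The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise. Put

$$D(\theta,\theta')=\frac1m\Big(\|f_0-f_0'\|_1+\min_\sigma\sum_j\|f_j-f'_{\sigma(j)}\|_1\Big).$$

We assume that, for some $0<\delta\le1/2$,

$$\min_{\alpha\in\Theta}D(\theta,\alpha)\le\delta\qquad\text{and}\qquad N\ge\frac{\log(2|\Theta|)}{m\,\delta^2}.\tag{A}$$

Only the entropy per landmark, $m^{-1}\log|\Theta|$, enters. With $C_0$ a large absolute constant, define

$$\mathcal E(\theta,\delta)=\inf_{0<\gamma\le1}\big\{\tau_\theta(\gamma)+e^{C_0/\gamma}\delta^{\gamma/512}\big\}.$$

Two special cases are

$$\mathcal E\le e^{C_0/\gamma}\delta^{\gamma/512}\ \text{ for $\gamma$-pure scenes},\qquad \mathcal E\le\frac{C}{\sqrt{\log(1/\delta)}}\ \text{ for all scenes}.\tag{2}$$

For the second, take $\gamma=\min\{1,C'/\sqrt{\log(1/\delta)}\}$ with $C'$ large. The algorithm does not need to know $\gamma$.

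**Theorem 1 (Landmark Recovery).** *Under (A), with probability at least $1-e^{-mN\delta^2}$, some permutation $\sigma$ satisfies*

$$\frac1m\int\max_j|f_j-\hat f_{\sigma(j)}|\le2\,\mathcal E(\theta,\delta)^{1/2}.$$

The best partition of $\mathbb R^p$ classifies $\int\max_jf_j$ landmark features correctly per image. By Theorem 1, the partition $x\mapsto\arg\max_j\hat f_j(x)$ loses at most $4m\,\mathcal E^{1/2}$ of these. This holds even when $q_j=1$.

The Bayes rule can do better than any partition, since the other features reveal which landmarks are already taken. We measure the error in its posterior by

$$\mathrm{Err}(\theta,\theta')=\min_\sigma\frac1m\mathbb E_\theta\sum_{x\in X}\max_j|\pi_j(x,X)-\pi'_{\sigma(j)}(x,X)|.$$

**Theorem 2 (Cluster Assignment).** *Assume (A), and suppose that $q_j\le1-\eta$ in $\theta$ and in every candidate, where $\eta>0$. With probability at least $1-e^{-mN\delta^2}$,*

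$$\mathrm{Reg}_\theta(\hat\ell)\le2\,\mathrm{Err}(\theta,\hat\theta)\le C\eta^{-2}\,\mathcal E(\theta,\delta)^{1/6}.$$

Applications often need only the correspondences between two images. For independent images $X$ and $\tilde X$, put

$$\mathrm{Pair}(\theta,\theta')=\frac1m\mathbb E_\theta\max_{\mathcal M}\sum_{(x,y)\in\mathcal M}|\mu(x,y)-\mu'(x,y)|,$$

where $\mathcal M$ ranges over one-to-one partial matchings between $X$ and $\tilde X$. On average, the matching that maximizes $\sum\mu'$ has at most $2m\,\mathrm{Pair}$ fewer correct pairs than the oracle's.

**Theorem 3 (Pairwise Correspondences).** *Assume (A), and suppose that $q_j\le\bar q<1/2$ in $\theta$ and in every candidate. With probability at least $1-e^{-mN\delta^2}$,*

$$\mathrm{Pair}(\theta,\hat\theta)\le C\exp\big(-c\sqrt{\log(1/\delta)}\big),$$

*where $C$ and $c$ depend only on $\bar q$.*

No such rate is possible for labels, even if the scene is known to be one of two.

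**Theorem 4 (Lower Bound).** *Let $m\ge4$, $N\ge1$ and $0<q\le1/4$. There are two clutter-free, $(q/m)$-pure scenes with all $q_j=q$ and the following property. For any labelling rule $\hat\ell$ learned from $N$ images, in one of the two scenes, with probability at least $1/4$,*

$$\mathrm{Reg}(\hat\ell)\ge\frac{q(1-q)^m}{4m^3}\,N^{-1/m}.$$

For $\gamma\le1/16$, the choice $q=1/4$, $m=\lfloor1/(4\gamma)\rfloor$ gives $\gamma$-pure scenes with regret at least $c(\gamma)N^{-5\gamma}$. For $N\ge2$, the choice $m=\max(4,\lceil\log N\rceil)$, $q=1/m$ gives regret at least $c(\log N)^{-4}$. These scenes satisfy the detection bounds of Theorems 2 and 3.

### 5.2 Sample Complexity

Consider scenes whose extent grows with $m$. Fix $0<a\le1$ and $L,V\ge1$. Suppose that $f_0,\dots,f_m$ are bounded by $L$, are $a$-Hölder with constant $L$, and vanish outside a given cube of volume $Vm$. Suppose also that each landmark is supported in some unknown unit cube.

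By the entropy bound for Hölder classes [20], the possible landmarks have an $L^1$ net of radius $\delta/2$ and size $M\le m\exp(C\delta^{-p/a})$. The possible clutter intensities have a net of radius $m\delta/2$ and size at most $\exp(Cm\delta^{-p/a})$. We choose the nets inside the classes, which preserves any bound on the $q_j$. Landmarks are unordered, so they contribute at most $\binom{M+m}{m}\le(e(1+M/m))^m$ candidates. Thus, for large $N$, (A) holds with

$$\delta=C(a,L,V,p)\,N^{-a/(2a+p)}\qquad\text{for every }m.$$

More generally, suppose that $m^{-1}\log|\Theta|$ is at most polynomial in $1/\delta$. Then (2) and Theorems 2–4 give the following numbers of images for error $\epsilon\to0$. The worst case is taken over $m$, and the other parameters are fixed.

| Target | Condition | Sufficient | Necessary |
|---|---|---|---|
| Labels | $q_j\le1-\eta$; $\gamma$-pure, $\gamma\le 1/16$ | $\epsilon^{-O(1/\gamma)}$ | $\epsilon^{-\Omega(1/\gamma)}$ |
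| Labels | $q_j\le1-\eta$ | $\exp(O(\epsilon^{-12}))$ | $\exp(\Omega(\epsilon^{-1/4}))$ |
| Pairs | $q_j\le\bar q<1/2$ | $\exp(O(\log^2(1/\epsilon)))$ | not studied |

The lower bounds are stated for $\eta\le3/4$.

For fixed $m$, no regularity is needed for consistency. Let $\Theta$ be the first $N$ terms of a $D$-dense sequence of scenes obeying the relevant detection bound. Then every scene obeying that bound satisfies (A) with $\delta\to0$.

### 5.3 Limitations

Algorithm 1 searches a list that is exponentially large in $m$. It shows what the data determine, but is not a practical replacement for CPF-Match. The model treats landmarks as independent, which excludes changes of viewpoint that move all descriptors together. Theorem 2 does not cover $q_j=1$, and Theorem 3 does not cover $q_j\ge1/2$. The numerical exponents are not optimized.

All errors refer to new images. To cluster a given collection of $N$ images, one can train on $\lceil\sqrt N\rceil$ of them and label the rest.

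## 6 Conclusion and Future Work

In the independent-landmark model, cannot-link constraints remove the need to identify clusters with modes. With bounded entropy per landmark and a positive chance of missed detection, they suffice for nearly Bayes-optimal matching, from a number of images independent of the size of the scene. The main open problems are to attain these guarantees efficiently, and to decide whether pairwise correspondences always admit a polynomial rate.

## Appendix A: Estimating the Law of an Image

Coupling each pair of corresponding parts through the minimum of their intensities shows that $W\le D$.

**Lemma 1.** *Under (A), $W(\theta,\hat\theta)\le C\delta$ with probability at least $1-e^{-mN\delta^2}$.*

*Proof.* An image is a union of $2m$ independent pieces: the landmarks and $m$ Poisson processes of intensity $f_0/m$. The size $n$ of each piece is Bernoulli or Poisson, with mean at most one. Reveal the pieces in turn. For 1-Lipschitz $h$, each martingale increment $\xi$ satisfies $|\xi|\le n+1$. Hence $\mathbb E[e^{s\xi}\mid\text{past}]\le e^{Cs^2}$ for $|s|\le1$. Chernoff's bound with $s=\pm\delta$ gives, for a large constant $C_1$,

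$$\mathbb P\Big\{\Big|N^{-1}\sum_th(X_t)-\mathbb E_\theta h\Big|>C_1m\delta\Big\}\le2e^{-3mN\delta^2}.$$

By (A), the probability that this occurs for some $h\in\mathcal H$ is at most $e^{-mN\delta^2}$.

Otherwise, a candidate $\alpha$ with $D(\theta,\alpha)\le\delta$ has criterion value at most $(C_1+1)m\delta$. So does $\hat\theta$. The test function for the pair $(\hat\theta,\alpha)$ gives $W(\hat\theta,\alpha)\le4(C_1+1)\delta$, and the triangle inequality completes the proof. ∎

## Appendix B: Pairing the Landmarks

Throughout Appendices B–D, fix two scenes with $W(\theta,\theta')\le\delta$, where $\delta>0$. Testing with $h(X)=\sum_{x\in X}\operatorname{sign}(f-f')(x)$ gives

$$\|f-f'\|_1\le m\delta.\tag{3}$$

Put $F=f+f'$, so that $\int F\le4m$. Let $\langle u,v\rangle=\int uv/F$, with norm $\|\cdot\|$. We use the same notation on tensor powers of this Hilbert space.

Let $I$ index all $2m$ landmarks of the two scenes, written $f_i$ for $i\in I$. Put $\nu_i=1$ for landmarks of $\theta$ and $\nu_i=-1$ for those of $\theta'$. Define

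$$a_i=f_i/F,\qquad A_{ik}=\langle f_i,f_k\rangle,\qquad M_r=\sum_{i\in I}\nu_if_i^{\otimes r}.$$

Then $\sum_ia_i\le1$. The matrix $A$ is symmetric and nonnegative, with row sums at most one. In particular, $\|f_i\|\le1$.

### B.1 Thinned Counts

Let $0\le b\le1$ with $\int bF\le1$. Keep each feature $x$ independently with probability $b(x)$, and let $n_b$ be the number kept. Under $\theta$,

$$G(z):=\mathbb E(1+z)^{n_b}=e^{\lambda_0z}\prod_j(1+\lambda_jz),\qquad\lambda_j=\int bf_j,\quad\sum_{j\ge0}\lambda_j\le1.$$

Define $G'$ likewise under $\theta'$. Let $\epsilon_b$ be the total variation distance between the two laws of $n_b$. Under both laws, $\mathbb Et^{n_b}\le e^{t-1}$ for $t\ge1$. Cauchy–Schwarz therefore gives

$$|G(z)-G'(z)|\le2\sqrt{\epsilon_b}\,\exp\big(((1+|z|)^2-1)/2\big).\tag{4}$$

Any finite family of such functions with $\sum_bb\le1$ satisfies

$$\sum_b\epsilon_b\le m\delta.\tag{5}$$

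Indeed, for any sets $E_b$ of integers, adding $x$ changes $\sum_b\mathbb P(n_b\in E_b\mid X)$ by at most $\sum_bb(x)\le1$.

**Lemma 2.** *For $r\ge2$, $\|M_r\|^2\le9r4^rm\sqrt\delta$. Also, $|\sum_i\nu_iA_{ii}|\le24m\delta^{1/4}$.*

*Proof.* Take $b=a_k$, so that $\lambda_i=A_{ik}$. On $|z|\le1/4$, both $\log G$ and $\log G'$ have modulus at most $1/3$. Since $\operatorname{Re}e^w>1/2$ for $|w|\le1/3$, (4) gives

$$|\log G-\log G'|\le2|G-G'|\le6\sqrt{\epsilon_{a_k}}.$$

Cauchy's estimate for the coefficient of $z^r$ yields $|\sum_i\nu_iA_{ik}^r|\le6r4^r\sqrt{\epsilon_{a_k}}$. Now $\|M_r\|^2=\sum_{i,k}\nu_i\nu_kA_{ik}^r$, and (5) gives $\sum_k\sqrt{\epsilon_{a_k}}\le m\sqrt{2\delta}$. This proves the first claim.

The operator $M_2$ has rank at most $2m$, so its trace has modulus at most $\sqrt{2m}\,\|M_2\|$. This proves the second. ∎

### B.2 The Inverse Theorem

**Proposition 1.** *For every $0<\gamma\le1$, there is a permutation $\sigma$ with*

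$$d^2:=\frac1m\sum_j\|f_j-f'_{\sigma(j)}\|^2\le\tau_\theta(\gamma)+e^{C/\gamma}\delta^{\gamma/512}.$$

*Proof.* Put

$$\kappa=\gamma/4,\qquad\beta=\kappa/8,\qquad u=95\,\kappa^{-3/2}e^{4/\kappa}\delta^{\kappa/128},\qquad\omega=\kappa^3u^2/1000.$$

Every permutation has $d^2\le2$, so the claim is trivial if $u>\kappa^2/8$. Assume $u\le\kappa^2/8$. Then $\delta<1$ and

$$9e^{1/\beta}\delta^{\beta/8}\le\omega<\kappa/32.\tag{6}$$

*Step 1: groups.* Join $i,k\in I$ when $\|f_i-f_k\|\le u$. Call a connected component $\mathcal C$ a *group* if it contains an index $k$ with $A_{kk}\ge\kappa$. Fix one such $k$ for each group.

An index $i$ within $\lfloor4/\kappa\rfloor$ steps of $k$ has $\|f_i-f_k\|\le\kappa/2$, and hence $A_{ik}\ge\kappa/2$. By the row sum bound, at most $2/\kappa$ indices satisfy this inequality. No shortest path from $k$ can therefore have $\lfloor4/\kappa\rfloor$ steps. It follows that

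$$|\mathcal C|\le2/\kappa,\qquad A_{ik}\ge\kappa/2\quad(i\in\mathcal C).$$

*Step 2: a count that isolates a group.* Let $\mathcal N_k=\{l:A_{lk}\ge\kappa/4\}$. This set contains $\mathcal C$ and has at most $4/\kappa$ elements. For $v\in[0,1]^{\mathcal N_k}$, put

$$b=\frac12\Big(a_k+\frac\kappa8\sum_{l\in\mathcal N_k}v_la_l\Big).$$

Then $\int bF\le3/4$, and $\lambda_i=\int bf_i$ lies in $[A_{ik}/2,\ A_{ik}/2+\kappa/16]$. Thus $\lambda_i\ge\kappa/4=2\beta$ on $\mathcal C$, while $\lambda_i<3\kappa/16$ outside $\mathcal N_k$.

Let $i\in\mathcal C$ and $i'\in\mathcal N_k\setminus\mathcal C$. The difference $\lambda_i-\lambda_{i'}$ is affine in $v$. Its coefficients on $v_i$ and $v_{i'}$ differ by

$$\frac{\kappa}{16}\|f_i-f_{i'}\|^2>\frac{\kappa u^2}{16},$$

so one of them has modulus above $\kappa u^2/32$. For uniformly random $v$, this gives $\mathbb P(|\lambda_i-\lambda_{i'}|\le2\omega)\le128\omega/(\kappa u^2)$. There are at most $4/\kappa^2$ such pairs, and $512\omega/(\kappa^3u^2)<1$. We can therefore fix $v$ so that

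$$|\lambda_i-\lambda_{i'}|>2\omega\qquad(i\in\mathcal C,\ i'\in I\setminus\mathcal C).\tag{7}$$

Call the resulting function $b_{\mathcal C}$. By symmetry of $A$, each $l$ lies in at most $4/\kappa$ of the sets $\mathcal N_k$. Hence $\sum_{\mathcal C}b_{\mathcal C}\le3/4$. Call a group *good* if $\epsilon_{b_{\mathcal C}}\le\sqrt\delta$. By (5), at most $m\sqrt\delta$ groups are not good.

*Step 3: good groups are balanced.* Let $\mathcal C$ be good, and put $S=\{\lambda_i:i\in\mathcal C\}$. The set

$$\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\operatorname{Re}\zeta,S)<\omega,\ |\operatorname{Im}\zeta|<\omega\}$$

is a disjoint union of open rectangles. On their boundaries, $\beta\le|\zeta|\le2$, and (7) gives $|\zeta-\lambda_i|\ge\omega$ for every $i\in I$. Consider

$$G(-1/\zeta)=e^{-\lambda_0/\zeta}\prod_j(1-\lambda_j/\zeta)$$

on these boundaries. The exponential has modulus at least $e^{-\lambda_0/\beta}$. A factor with $\lambda_j\le\beta/2$ has modulus at least $e^{-2\lambda_j/\beta}$. There are at most $2/\beta$ other factors, each of modulus at least $\omega/2$. By (6) and (4),

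$$|G(-1/\zeta)|\ge(\omega/6)^{2/\beta}>2\delta^{1/4}e^{2/\beta^2}\ge|G(-1/\zeta)-G'(-1/\zeta)|.$$

By Rouché's theorem, $G(-1/\zeta)$ and $G'(-1/\zeta)$ have equally many zeros in $\Omega$, counted with multiplicity. By (7), these zeros are exactly the $\lambda_i$ with $i\in\mathcal C$. So $\mathcal C$ contains equally many landmarks from each scene.

*Step 4: the pairing.* Pair the landmarks within each good group. Each such pair has distance at most $2u/\kappa$. Equally many landmarks remain in each scene, and we pair them arbitrarily. Let $U$ and $U'$ be the sums of $A_{ii}$ over the remaining landmarks of $\theta$ and $\theta'$. Since $A$ is nonnegative,

$$md^2\le4mu^2/\kappa^2+U+U'.$$

Within a pair from a good group, the values $A_{ii}$ differ by at most $4u/\kappa$. Lemma 2 therefore gives

$$U'\le U+4mu/\kappa+24m\delta^{1/4}.$$

It remains to bound $U$. Summing over the landmarks of $\theta$ and using (3),

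$$\sum_j|A_{jj}-s_j/2|\le\int\frac{|f-f'|\sum_jf_j^2}{2fF}\le\frac{m\delta}2.$$

If $A_{jj}<\gamma/4$, then $A_{jj}\le\frac12s_j\mathbf 1\{s_j<\gamma\}+|A_{jj}-s_j/2|$. Every other remaining landmark belongs to a group that is not good. Hence

$$U\le m\tau_\theta(\gamma)/2+m\delta/2+2m\sqrt\delta/\kappa.$$

Together these bounds give $d^2\le\tau_\theta(\gamma)+C(u+\delta^{1/4})/\kappa$, which proves the claim. ∎

**Proof of Theorem 1.** Relabel $\theta'$ so that the identity permutation minimizes $d$. Put $\Delta=(\sum_j(f_j-f_j')^2)^{1/2}$. By Cauchy–Schwarz,

$$\int\max_j|f_j-f_j'|\le\int\Delta\le2md.\tag{8}$$

Take $\theta'=\hat\theta$ and apply Lemma 1 and Proposition 1. The constant of Lemma 1 is absorbed into $C_0$, so $d^2\le\mathcal E(\theta,\delta)$. ∎

## Appendix C: From Landmarks to Posteriors

A small $d$ does not make paired landmarks close in $L^1$, because they may differ greatly in crowded regions. We show that such differences act like Poisson clutter. Assume $q_j,q_j'\le1-\eta$, and keep the labelling used in (8).

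**Lemma 3.** *For all $Y$ and $x$, $\sum_j|\varphi_j(Y+x)-\varphi_j(Y)|\le1$.*

*Proof.* By the limiting definition, we may assume $w_0>0$. Draw independent labellings of $Y+x$ and of $Y$, with probabilities proportional to their weights. View them as matchings between points and landmarks.

If $j$ is unused in exactly one matching, it is an endpoint of a path in their symmetric difference. Suppose this path avoids $x$. Exchanging the two matchings along it is a weight-preserving involution that switches which matching leaves $j$ unused. These outcomes cancel in $\varphi_j(Y+x)-\varphi_j(Y)$.

The point $x$ has degree at most one in the symmetric difference. So $|\varphi_j(Y+x)-\varphi_j(Y)|$ is at most the probability that the path starting at $x$ ends at $j$. These events are disjoint. ∎

**Lemma 4.** *Let $g_1,\dots,g_m\ge0$ have integrals at most one and vanish where $F=0$. Let $Q$ be the law of a clutter-free image with these landmarks. Let $P$ be the Poisson law of intensity $\sum_jg_j$. For every $\epsilon>0$,*

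$$W(Q,P)\le8\epsilon+\frac1{2m\sqrt\epsilon}\sum_j\|g_j\|.$$

*Proof.* Let $h$ be 1-Lipschitz. Add to both configurations an independent Poisson process $\Pi$ of intensity $\epsilon F$. This changes each expectation of $h$ by at most $4m\epsilon$. Now replace the landmarks by Poisson processes, one at a time.

Consider a landmark $g$ of mass $q>0$. Condition on the points $Y$ that belong neither to it nor to $\Pi$. Let $\xi_1,\xi_2,\dots$ be independent with density $g/q$, and put $e_r=\mathbb Eh(Y+\Pi+\xi_1+\dots+\xi_r)$.

By Mecke's formula, $\Pi+\xi_1$ has density $\sum_{x\in\Pi}g(x)/(q\epsilon F(x))$ with respect to the law of $\Pi$. This density has mean one and standard deviation $v=\|g\|/(q\sqrt\epsilon)$. First differences of $h$ are bounded by one, so $|e_{r+2}-2e_{r+1}+e_r|\le v$. It follows that

$$|e_r-e_0-r(e_1-e_0)|\le vr(r-1)/2.$$

The Bernoulli and Poisson counts both have mean $q$. The replacement therefore costs at most $vq^2/2\le\|g\|/(2\sqrt\epsilon)$. ∎

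**Lemma 5.** $\ \mathbb E_\theta\sum_j|\rho_j-\rho_j'|\le C\eta^{-2}m(d^{1/3}+\delta^{1/2})$.

*Proof.* Put $g_j=\min(f_j,f_j')$, $r_j=f_j-g_j$ and $r'_j=f_j'-g_j$. Generate an image from either scene by first giving each $j$, independently, one of three states.

- With probability $\eta/2$, it is flagged ($V_j=1$) and produces no point.
- With probability $\int g_j$, it produces a point with density proportional to $g_j$.
- With the remaining probability $t_j$, it is residual ($S_j=1$). It then acts as a landmark $r_j/t_j$ under $\theta$, and as $r_j'/t_j$ under $\theta'$.

This is valid because $t_j\ge\eta/2+\max(\int r_j,\int r_j')$.

Condition on the states and on the points produced in the second state. These have the same law in both scenes. By Lemma 4, the $W$-distance between the two conditional laws of the image is at most

$$16\epsilon+\frac1{2m\sqrt\epsilon}\sum_j\frac{S_j}{t_j}(\|r_j\|+\|r_j'\|)+\frac1m\Big\|f_0-f_0'+\sum_j\frac{S_j}{t_j}(f_j-f_j')\Big\|_1.$$

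The second term has mean at most $d/\sqrt\epsilon$. The function in the third term has pointwise mean $f-f'$ and variance at most $2\Delta^2/\eta$. Take $\epsilon=d^{2/3}$, or let $\epsilon\downarrow0$ if $d=0$. By (3) and (8), the mean conditional distance is at most

$$\bar W=17d^{2/3}+\delta+3d/\sqrt\eta.$$

The vectors $\psi=\eta\rho/2$ and $\psi'=\eta\rho'/2$ are the conditional means of $V$ given the image, under $\theta$ and $\theta'$ respectively. By Lemma 3, for each fixed $V$ the function

$$Y\mapsto|V-\psi'(Y)|_2^2-|V-\psi(Y)|_2^2$$

is 2-Lipschitz. Its overall mean is $\mathbb E_\theta|\psi-\psi'|_2^2$ under $\theta$, and is nonpositive under $\theta'$. Hence $\mathbb E_\theta|\psi-\psi'|_2^2\le2m\bar W$. Cauchy–Schwarz and $d^2\le2$ complete the proof. ∎

**Proof of Theorem 2.** Since $\Lambda\pi_j=f_j\rho_j$ and $\pi_j'\le1$,

$$\Lambda\max_j|\pi_j-\pi_j'|\le\eta^{-1}\Delta+\sum_jf_j'|\rho_j-\rho_j'|+|\Lambda-\Lambda'|.$$

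Moreover,

$$\Lambda-\Lambda'=(f-f')+\sum_j(f_j-f_j')(\rho_j-1)+\sum_jf_j'(\rho_j-\rho_j').$$

Under $\theta$, $\rho_j$ is the conditional mean of $\mathbf 1\{j\text{ absent}\}/(1-q_j)$. These indicator ratios are independent, with mean one and variance at most $1/\eta$. So the middle term has expected modulus at most $\Delta/\sqrt\eta$. Integrating, and using (1), (3), (8) and Lemma 5, gives

$$\mathrm{Err}(\theta,\theta')\le C\eta^{-2}(d^{1/3}+\delta^{1/2}).$$

Now take $\theta'=\hat\theta$ on the event of Lemma 1, and use $d^2\le\mathcal E$ and $\delta\le\mathcal E$.

Finally, align the labels by the permutation attaining $\mathrm{Err}$, and set $\pi_0=0$. Given $X$, a labelling has expected number of correct landmark labels $\sum_x\pi_{\ell(x)}(x,X)$. Replacing $\pi$ by $\hat\pi$ changes this by at most $\sum_x\max_j|\pi_j-\hat\pi_j|$, for every labelling. Thus $\mathrm{Reg}\le2\,\mathrm{Err}$. ∎

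## Appendix D: Proof of Theorem 3

This proof compares the two scenes through the tensors $M_r$, without pairing their landmarks. Constants may depend on $\bar q$, which we may take to be positive. By Lemma 1 and $\mathrm{Pair}\le2$, it suffices to treat scenes with $W(\theta,\theta')\le\delta$ for small $\delta$. Put

$$\epsilon=\exp\big(-c\sqrt{\log(1/\delta)}\big),\qquad R=\Big\lceil\frac{\log(1/\epsilon)}{\log(1/(2\bar q))}\Big\rceil,\qquad K=(R/\epsilon)^R.$$

Since $\log K=O(\log^2(1/\epsilon))$, a small enough $c$ ensures

$$(2\bar q)^R\le\epsilon,\qquad R^28^RK\delta^{1/4}\le\epsilon.\tag{9}$$

For $i\in I$, define $\rho_i$ using the scene to which $i$ belongs. Write $\mathsf D_zg(Y)=g(Y+z)-g(Y)$, and $\mathsf D^r$ for $r$ successive differences. Then $0\le\rho_i\le2$, and Lemma 3 gives

$$\sum_{i\in I}|\mathsf D_z\rho_i|\le4.\tag{10}$$

Let $\Pi$ be an independent Poisson process of intensity $\epsilon F$. The Fock space isometry [21, Theorem 1.1] states that, for square-integrable $g$,

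$$\mathbb Eg(\Pi)^2=\sum_{r\ge0}\frac{\epsilon^r}{r!}\int\big(\mathbb E\,\mathsf D^r_{z_1,\dots,z_r}g(\Pi)\big)^2F^{\otimes r}(z)\,dz.\tag{11}$$

*Step 1: a polynomial approximation.* Put $B_{ik}=\mathbb E_\theta[\rho_i\rho_k]$ and $u_k(Z)=\mathbb E_\theta\rho_k(Y+Z)$. Define

$$T_{k,r}=F^{\otimes r}\,\mathbb E\,\mathsf D^ru_k(\Pi),\qquad\tilde B_{ik}=\sum_{r=0}^{R-1}(-1)^r\langle T_{k,r},f_i^{\otimes r}\rangle.$$

By (11), $\|T_{k,r}\|\le2\sqrt K$ for $r<R$. Since $|\mathsf D^r\rho_k|\le2^{r+1}$, also $|\tilde B_{ik}|\le2/(1-2\bar q)$. We claim that

$$\sum_{i,k}A_{ik}|B_{ik}-\tilde B_{ik}|\le Cm\epsilon.\tag{12}$$

First let $i$ belong to $\theta$. Let $Y_{-i}$ be an image of $\theta$ without landmark $i$, and put

$$e_r=\int\mathbb E\,\mathsf D^r_z\rho_k(Y_{-i}+\Pi)\,f_i^{\otimes r}(z)\,dz.$$

Every bounded $g$ satisfies $\mathbb E_\theta g(Y)=\mathbb Eg(Y_{-i})+\int\mathbb E\,\mathsf D_zg(Y_{-i})f_i(z)\,dz$. Hence $\langle T_{k,r},f_i^{\otimes r}\rangle=e_r+e_{r+1}$. The sum defining $\tilde B_{ik}$ telescopes, and

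$$|\tilde B_{ik}-e_0|=|e_R|\le2(2\bar q)^R\le2\epsilon.$$

Also $e_0=\mathbb E_\theta[\rho_i(Y)\rho_k(Y+\Pi)]$, so $|e_0-B_{ik}|\le2\,\mathbb E|\rho_k(Y+\Pi)-\rho_k(Y)|$. This bound does not depend on $i$, and by (10) its sum over $k$ is at most $32m\epsilon$. Since $\sum_iA_{ik}\le1$, these indices contribute at most $Cm\epsilon$ to (12).

For $i$ in $\theta'$, the same argument applies to the quantities $B',u',T',\tilde B'$ defined with $Y\sim Q_{\theta'}$. It remains to compare these with the unprimed quantities.

For any signs, $\sum_{i,k}\pm A_{ik}\rho_i\rho_k$ is 16-Lipschitz. Therefore $\sum_{i,k} A_{ik}|B_{ik}-B'_{ik}|\le16m\delta$.

Similarly, $Y\mapsto\sum_k\mathbb E[\operatorname{sign}(u_k-u_k')(\Pi)\,\rho_k(Y+\Pi)]$ is 4-Lipschitz. Therefore $\sum_k\mathbb E|u_k-u_k'|(\Pi)\le4m\delta$. As $|u_k-u_k'|\le2$, Cauchy–Schwarz gives

$$\sum_k\big(\mathbb E(u_k-u'_k)^2(\Pi)\big)^{1/2}\le4m\sqrt\delta.$$

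Applying (11) to $u_k-u_k'$ yields $\sum_{i,k} A_{ik}|\tilde B_{ik}-\tilde B'_{ik}|\le4Rm\sqrt{K\delta}$. With (9), this proves (12).

*Step 2: cancellation.* Let $2\le r\le2R$, and let $H_k$ be tensors of order $r-1$ with $\|H_k\|\le4K$. The row sum bound on $A$ gives $\|\sum_k\nu_kf_k\otimes H_k\|^2\le2m(4K)^2$. By Lemma 2 and (9),

$$\Big|\sum_{i,k}\nu_i\nu_kA_{ik}\langle f_i^{\otimes(r-1)},H_k\rangle\Big|=\Big|\Big\langle M_r,\sum_k\nu_kf_k\otimes H_k\Big\rangle\Big|\le\frac{Cm\epsilon}{R^2}.\tag{13}$$

For independent $Y,\tilde Y\sim Q_\theta$, put $\Gamma=\sum_i\nu_if_i(x)f_i(y)\rho_i(Y)\rho_i(\tilde Y)$. Then

$$\mathbb E\iint\frac{\Gamma^2}{F(x)F(y)}\,dx\,dy=\sum_{i,k}\nu_i\nu_kA_{ik}^2B_{ik}^2\le Cm\epsilon.\tag{14}$$

For the inequality, replace $B$ by $\tilde B$, using (12) and the boundedness of both. Then expand the square and apply (13) to each of the $R^2$ terms, with $H_k=f_k\otimes T_{k,r}\otimes T_{k,s}$.

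Next put $\bar\rho_k=\mathbb E_\theta\rho_k$. Each $\rho_i$ has mean one in its own scene, so (10) gives $\sum_i|\bar\rho_i-1|\le4m\delta$. It also gives $\sum_k|\bar\rho_k-T_{k,0}|\le16m\epsilon$. Consequently,

$$\mathbb E_\theta\Big\|\sum_i\nu_i(\rho_i-1)f_i\Big\|^2=\sum_{i,k}\nu_i\nu_kA_{ik}\big[(B_{ik}-\bar\rho_k)-(\bar\rho_i-1)\big]\le Cm\epsilon.$$

Here we replace the bracket by $\tilde B_{ik}-T_{k,0}$, at cost $Cm\epsilon$, and apply (13) with $H_k=T_{k,r}$ for $r\ge1$. Since $\Lambda-\Lambda'=f-f'+\sum_i\nu_i(\rho_i-1)f_i$, we obtain

$$\mathbb E_\theta\int|\Lambda-\Lambda'|\le Cm\sqrt\epsilon.\tag{15}$$

*Step 3: matchings.* Put $\alpha=\epsilon^{1/4}$ and $\Lambda_x=\Lambda(x,X-x)$, with the same notation for $\Lambda'$ and for $\tilde X$. Call a feature $x$ *regular* if $\Lambda_x\ge\alpha F(x)$ and $|\Lambda_x-\Lambda'_x|\le\alpha\Lambda_x$.

By (1) and (15), an image has at most $4m\alpha+Cm\sqrt\epsilon/\alpha\le Cm\alpha$ irregular features on average. Each lies in at most one pair of a matching, and each pair contributes at most one. For regular $x$ and $y$,

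$$|\mu-\mu'|=\Big|\frac\Gamma{\Lambda_x\Lambda_y}+\mu'\Big(\frac{\Lambda'_x\Lambda'_y}{\Lambda_x\Lambda_y}-1\Big)\Big|\le\frac{|\Gamma|}{\Lambda_x\Lambda_y}+3\alpha,$$

where $\Gamma$ is evaluated at $Y=X-x$ and $\tilde Y=\tilde X-y$. Applying (1) in both images, and then (14), gives

$$\mathbb E\sum_{x,y\text{ regular}}\frac{\Gamma^2}{(\Lambda_x\Lambda_y)^2}\le\frac{Cm\epsilon}{\alpha^2}.$$

A matching has at most $|X|$ pairs, and $\mathbb E|X|\le2m$. Cauchy–Schwarz now gives $\mathrm{Pair}(\theta,\theta')\le C(\alpha+\sqrt\epsilon/\alpha)\le C\epsilon^{1/4}$. ∎

## Appendix E: Proof of Theorem 4

Put $b=N^{-1/m}$. For $l=0,\dots,2m-1$, define

$$g_l(x)=q\big(1+b\cos(2\pi x_1-\pi l/m)\big)\mathbf 1\{x\in[0,1]^p\}.$$

Let $\theta$ consist of the $g_l$ with even $l$, and $\theta'$ of those with odd $l$. Both pooled intensities equal $qm$ on the cube. So every purity is at least $q/m$.

*The scenes are hard to distinguish.* Consider landmarks at the angles $\alpha+2\pi j/m$. The density of an $n$-point image with angles $\phi_1,\dots,\phi_n$, listed in random order, is

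$$\frac{q^n(1-q)^{m-n}}{n!}\sum_{\ell\text{ injective}}\ \prod_{i=1}^n\big(1+b\cos(\phi_i-\alpha-2\pi\ell(i)/m)\big).$$

As a function of $\alpha$, this is a trigonometric polynomial of degree at most $n$ and period $2\pi/m$. It is therefore constant when $n<m$. When $n=m$, its only nonconstant terms have frequencies $\pm m$, with coefficients of modulus at most $(qb/2)^m$.

The two scenes correspond to $\alpha=0$ and $\alpha=\pi/m$. Their total variation distance is thus at most $2(qb/2)^m\le1/(2N)$ for one image, and at most $1/2$ for $N$ images.

*No rule suits both scenes.* Fix a rule $\ell$ and the permutations attaining its two scores. These associate each nonzero label with one even and one odd grid angle $\pi l/m$. The grid divides the circle into $2m$ arcs, each with one even and one odd endpoint. For at least $m$ arcs, no label is associated with both endpoints.

Let the angle of $x$ lie in the middle half of such an arc. These points have total volume at least $1/4$. Both endpoints are within $3\pi/(4m)$ of the angle of $x$, and every other grid angle is at least $5\pi/(4m)$ away. So, in at least one scene, the landmark assigned to the one-point image $\{x\}$ has intensity below the best by at least

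$$qb\Big(\cos\frac{3\pi}{4m}-\cos\frac{5\pi}{4m}\Big)=2qb\sin\frac\pi m\sin\frac\pi{4m}\ge\frac{2qb}{m^2}.$$

The label $0$ loses at least $q$, which is larger.

The image $\{x\}$ with true landmark $l$ has density $(1-q)^{m-1}g_l(x)$. On all other images, the conditional regret is nonnegative. Therefore

$$\mathrm{Reg}_\theta(\ell)+\mathrm{Reg}_{\theta'}(\ell)\ge\frac{q(1-q)^mb}{2m^3}.$$

Whatever the training data, one of the two regrets is at least half of this bound. The two laws of the training data are within $1/2$ in total variation. The probabilities of these two events, each under its own scene, thus sum to at least $1/2$, and one of them is at least $1/4$. ∎
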